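# Short Lift-and-Project Sequences for the Maximum Clique Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many lift-and-project steps are needed to impose the 0–1 condition on $n$ variables of a relaxation of the maximum clique problem that satisfies the nonedge inequalities. Let $H$ be the subgraph induced by these variables. Balas, Ceria, Cornuéjols and Pataki showed that $\chi(H)$ steps suffice, each using at most $n+1$ copies of the relaxation. We replace the chromatic number by the clique number, with explicit linear steps that use $n+1$ copies.

We then determine the least number of steps within a factor of two for every $H$. Here a step is a disjunction on the variables of $H$ with $n+1$ terms of unrestricted description size, and the sequence must work for every supergraph and relaxation. The least number lies between $\ell$ and $2\ell-1$, where $\ell=\lceil\log_{n+1}c\rceil$ and $c$ is the number of cliques of $H$.

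For a random graph with edge probability $1/2$, with high probability, $0.65\log_2 n$ linear steps whose disjunctions are constructible in polynomial time give the clique polytope. Multiplication by stable set inequalities needs $\Omega(n/\log n)$ rounds. It still needs $(1-o(1))\log_2 n$ rounds when the Lovász–Schrijver semi-definite constraint is added.

## 1 Introduction

Let $G=(V,E)$ be a graph. Its *clique polytope* $C(G)$ has as vertices the incidence vectors $1_C$ of the cliques $C$ of $G$, including the empty clique. It lies in the *fractional clique polytope*

$$FC(G)=\{x\in[0,1]^V : x_i+x_j\le 1 \text{ for all distinct nonadjacent } i,j\}.$$

By a *relaxation* we mean a polytope $K$ with $C(G)\subseteq K\subseteq FC(G)$. Fix a nonempty set $T=\{1,\dots,n\}\subseteq V$, let $H=G[T]$, and put

$$P_T(K)=conv\{x\in K : x_i\in\{0,1\} \text{ for all } i\in T\}.$$

In particular $P_V(K)=C(G)$. We write $\omega(H)$, $\chi(H)$ and $c(H)$ for the clique number, the chromatic number and the number of cliques of $H$.

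Balas, Ceria, Cornuéjols and Pataki [3, Theorems 2.6 and 2.7] showed that one lift-and-project step, with $|S|+1$ copies of $K$, imposes integrality on a whole stable set $S$. Hence $\chi(H)$ steps yield $P_T(K)$. For a random graph this is of order $n/\log n$. Stable set multipliers were studied further by Giandomenico, Letchford, Rossi and Smriglio [11].

Two kinds of bound in terms of the clique number are known. The semi-definite operator $N_+$ of Lovász and Schrijver [14] uses $2|V|$ copies of $K$ and reaches $C(G)$ in $\omega(G)$ rounds. Cornuéjols and Dubey [6] reach $C(G)$ with a single branch-and-bound tree that has $|V|^{O(\omega(G))}$ leaves. For covering problems, iterated linear operators based on Boolean formulas were given by Fiorini, Huynh and Weltge [10].

We keep the steps linear, allow at most $n+1$ copies of $K$ in each, and project onto the $x$-space after each. Let $t_m(H)$ be the least number of $m$-term disjunctions on the variables of $T$ whose successive application yields $P_T(K)$, for every $G$ with $G[T]=H$ and every relaxation $K$. The theorem of [3] gives $t_{n+1}(H)\le\chi(H)$. Our main result is that, for every $H$,

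$$\ell\ \le\ t_{n+1}(H)\ \le\ \min\{\omega(H),\,2\ell-1\},\qquad \ell=\lceil\log_{n+1}c(H)\rceil. \tag{1}$$

In Section 2, we prove the bound $\omega(H)$ with explicit disjunctions that do not depend on the graph. We also give a variant with only $\omega(H)+1$ terms per step.

In Section 3, we turn enumeration trees into sequences of disjunctions and obtain the bound $2\ell-1$. Its terms may have long descriptions. With $n^2+1$ terms, $\ell$ steps suffice, and the $s$-th disjunction applied can be constructed in time $n^{O(s)}$.

In Section 4, we prove the lower bound in (1). We also show that the procedures of [3] cannot achieve any bound that depends on the clique number alone.

Finally, in Section 5, we compare the procedures on random graphs. There a linear sequence constructible in polynomial time is shorter than the number of rounds needed by $N_+$, even when $N_+$ is given all stable set multipliers.

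## 2 Tightening procedures based on the clique number

We write $K=\{x: Ax\ge b\}$, where the system includes the bounds $0\le x\le 1$. The restriction of $x$ to $T$ is $x_T$, and $x(S)=\sum_{i\in S}x_i$. For $C\subseteq T$, let $N(C)$ be the set of vertices of $T$ adjacent to every vertex of $C$.

### 2.1 Sequences of disjunctions

A *disjunction* for $H$ is a list $\mathcal D=(D_1,\dots,D_m)$ of polyhedra in $\mathbb R^T$, its *terms*, whose union contains $1_C$ for every clique $C$ of $H$. The corresponding *step* replaces $K$ by

$$\mathcal D(K)=conv\{x\in K : x_T\in D_1\cup\dots\cup D_m\}.$$

By a theorem of Balas [2], $\mathcal D(K)$ is the projection of a system that has, for each $i$, one homogenized copy of the constraints of $K$ and of $D_i$. The step of [3] for a stable set $S$ has the terms $x(S)=0$ and $x_i=1$, $i\in S$.

A sequence $\mathcal D_1,\dots,\mathcal D_t$ is *complete* for $H$ if

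$$\mathcal D_1(\mathcal D_2(\cdots\mathcal D_t(K)\cdots))=P_T(K) \tag{2}$$

for every $G$ with $G[T]=H$ and every relaxation $K$. Note that $\mathcal D_t$ is applied first. Thus $t_m(H)$ is the least length of a complete sequence with at most $m$ terms per disjunction.

Allowing vertices outside $T$ matters. When $T=V$, the single term $C(G)$ would satisfy (2). Our upper bounds stated for $T=V$ therefore use terms with descriptions of polynomial size.

For disjoint $C,W\subseteq T$, consider the face of the unit cube

$$F(C,W)=\{x\in[0,1]^T : x_i=1 \text{ for } i\in C,\ x_i=0 \text{ for } i\notin C\cup W\}.$$

Classical sequential convexification [2] requires each term to define a face of $K$; the nonfacial case is studied in [4]. Our terms need only behave like faces inside suitable faces of the cube. The next lemma rests on the standard fact that a disjunctive step commutes with passing to a face (see [7]).

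**Lemma 2.1** *Let $\mathcal D_1,\dots,\mathcal D_t$ be disjunctions, and let $\mathcal N_0,\dots,\mathcal N_t$ be families of faces of the cube with $\mathcal N_0=\{[0,1]^T\}$. Suppose that*

*(a) for every $j\ge1$, every $F\in\mathcal N_{j-1}$ and every term $D$ of $\mathcal D_j$, each point of $F\cap D\cap FC(H)$ lies in a member of $\mathcal N_j$;*

*(b) every $x\in K$ with $x_T$ in a member of $\mathcal N_t$ belongs to $P_T(K)$.*

*Then (2) holds. In particular, if (a) holds and the members of $\mathcal N_t$ are single points, the sequence is complete.*

**Proof:** Put $K_t=K$ and $K_{j-1}=\mathcal D_j(K_j)$. If $x\in K$ and $x_T$ is a 0–1 vector, then $x_T$ represents a clique, so $x$ survives every step. Hence $P_T(K)\subseteq K_j\subseteq K$ for all $j$.

We show by downward induction on $j$ that every $x\in K_j$ with $x_T$ in a member of $\mathcal N_j$ belongs to $P_T(K)$. For $j=t$ this is (b).

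Let $x\in K_{j-1}$ and $x_T\in F\in\mathcal N_{j-1}$. Write $x$ as a convex combination, with positive coefficients, of points $x^i\in K_j$ such that each $x^i_T$ lies in a term of $\mathcal D_j$. Since $F$ is a face of the cube, every $x^i_T$ lies in $F$. It also lies in $FC(H)$, and hence, by (a), in a member of $\mathcal N_j$. By induction every $x^i$ is in $P_T(K)$, and so is $x$.

The case $j=0$ gives (2). □

### 2.2 The basic procedure

Fix $j\ge1$. We distinguish 0–1 vectors by the position of their $j$-th one:

$$\begin{aligned} D^j_0&:\quad x_1+\dots+x_n\le j-1,\\ D^j_i&:\quad x_i=1,\quad x_1+\dots+x_{i-1}=j-1\qquad (i=1,\dots,n).\end{aligned}$$

Every 0–1 vector lies in exactly one of these $n+1$ terms. Let $z_i$ be the indicator of $D^j_i$.

**Procedure 1**

1. *For $i=0,\dots,n$, multiply $Ax\ge b$ and the constraints of $D_i^j$ by $z_i$.*

2. *Replace each product $z_ix$ by a vector $y^i$, and form the linear system*

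$$\begin{gathered} Ay^i\ge bz_i\quad(0\le i\le n),\qquad \sum_{i=0}^n z_i=1,\qquad \sum_{i=0}^n y^i=x,\\ \sum_{h=1}^n y^0_h\le (j-1)z_0,\qquad y^i_i=z_i,\quad \sum_{h=1}^{i-1}y^i_h=(j-1)z_i\quad(1\le i\le n).\end{gathered}$$

3. *Eliminate $y$ and $z$, and denote the projection by $Q_j(K)$.*

Thus $Q_j$ is the step for the disjunction $(D^j_0,\dots,D^j_n)$. When $T$ is stable, $Q_1$ is the step of [3].

**Theorem 2.2** *For every relaxation $K$ and every integer $k\ge\omega(H)$,*

$$Q_1(Q_2(\cdots Q_k(K)\cdots))=P_T(K).$$

**Proof:** For a clique $C$ of $H$, let $W_C$ consist of the vertices of $N(C)$ that are larger than every vertex of $C$. In particular $W_\emptyset=T$. Let $\mathcal N_j$ consist of the faces $F(C,W_C)$ for the cliques with $|C|=j$, and the points $F(C,\emptyset)$ for the cliques with $|C|<j$. A clique of size $k$ has no common neighbor, so $\mathcal N_k$ consists of points.

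It remains to check condition (a) of Lemma 2.1. The points $F(C,\emptyset)$ with $|C|<j-1$ belong to $\mathcal N_j$. So let $|C|=j-1$ and $x\in F(C,W_C)\cap FC(H)$.

If $x\in D_0^j$, then $x(W_C)=0$, so $x\in F(C,\emptyset)\in\mathcal N_j$.

If $x\in D_i^j$ with $i\ge1$, then $x_i=1$, so $i\in C\cup W_C$. If $i$ were in $C$, no vertex of $W_C$ would precede it, and we would have $x_1+\dots+x_{i-1}\le j-2$. Hence $i\in W_C$. Now $C$ alone contributes $j-1$ to $x_1+\dots+x_{i-1}$, so all other coordinates before $i$ vanish. The coordinates of the nonneighbors of $i$ vanish because $x\in FC(H)$. Therefore $x\in F(C+i,W_{C+i})\in\mathcal N_j$. □

The faces in $\mathcal N_j$ correspond to the feasible leaves of the skewed $j$-tree of [6]. The theorem replaces that one large disjunction by $k$ disjunctions with $n+1$ terms each.

**Corollary 2.3** *Let $K$ be a relaxation.*

*(i) The operator $Q(K)=\bigcap_{j=1}^nQ_j(K)$ is linear, uses $n(n+1)$ copies of $K$, and depends neither on $H$ nor on $\omega(H)$. It reaches $P_T(K)$ in $\omega(H)$ rounds.*

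*(ii) If $T=V$ and $k\ge\max\{2,\omega(G)\}$, then*

$$Q_1(\cdots Q_{k-1}(K\cap\{x: x(V)\le k\})\cdots)=C(G).$$

**Proof:** Part (i) follows from Theorem 2.2, since each $Q_j$ is monotone under inclusion and keeps the points of $K$ that are integral on $T$.

For (ii), apply Lemma 2.1 to the relaxation $K\cap\{x:x(V)\le k\}$, with the families $\mathcal N_0,\dots,\mathcal N_{k-1}$ above. If $|C|=k-1$, a point of $F(C,W_C)$ with $x(V)\le k$ has $x(W_C)\le1$. It is then a convex combination of $1_C$ and the vectors $1_{C+i}$, $i\in W_C$. This proves (b). □

In (ii), the inequality $x(V)\le k$ can be included in the terms of the first step. So $k-1$ steps suffice.

### 2.3 Disjunctions with few terms

If $H$ has only small stable sets, the steps of [3] use far fewer than $n+1$ copies of $K$. The next result shows that few copies also suffice when the cliques are small. It combines disjunctions that set a block of variables to zero, as in the independent branching schemes of Huchette and Vielma [12], with the conflict resolution sequences of Komlós and Greenberg [13].

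**Theorem 2.4** *Let $k=\omega(H)+1$. There is a complete sequence of $O(k\log k\,\log(n+1))$ disjunctions with $k$ terms each. Every term is a single equation $x(B)=a$.*

**Proof:** Let $w=\lceil 2k\ln k\rceil$. Assign the vertices of $T$ to $k$ blocks independently and uniformly. A fixed $w$-set misses some block with probability at most $ke^{-w/k}\le e^{-w/(2k)}$. There are at most $n^w$ such sets. Hence there are $r=\lceil2k\ln(n+1)\rceil$ partitions such that every $w$-set meets all blocks of at least one of them.

For $j\le r$, let $\mathcal D_j$ have the terms $x(B)=0$, where $B$ runs over the blocks of the $j$-th partition. Every clique misses a block, so this is a disjunction. Let $\mathcal N_j$ consist of the faces $F(\emptyset,W)$, where $W$ is obtained from $T$ by deleting one block of each of the first $j$ partitions. Condition (a) holds, and $|W|<w$ for all members of $\mathcal N_r$.

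Say that a set $B$ *acts* on $W$ by deleting $v$ if $W\cap B=\{v\}$, and by leaving $W$ unchanged otherwise. There are sets $B_1,\dots,B_s$, with $s=O(w\log(n+1))$, whose successive action empties every $W$ with $|W|\le w$ [13].

For completeness, here is a proof of this fact. Let $h$ be a power of two, and take $s_h=\lceil64h\ln(2n+2)\rceil$ independent random sets of density $1/(2h)$. While $h/2<|W|\le h$, each set causes a deletion with probability at least $1/8$. By Chernoff's bound, a given $W$ of size at most $h$ fails to shrink to size at most $h/2$ with probability at most $e^{-s_h/64}\le(2n+2)^{-h}$. There are at most $(n+1)^h$ such $W$, so some choice works for all of them. Concatenate these choices, starting with the least power of two $h\ge w$ and ending with $h=1$.

Now let $\mathcal D_{r+i}$ have the terms $x(B_i)=a$ for $a=0,\dots,k-1$. Obtain $\mathcal N_{r+i}$ from $\mathcal N_{r+i-1}$ by replacing each $F(C,W)$ that has $W\cap B_i=\{v\}$ by $F(C,W-v)$ and $F(C+v,W-v)$. On such a face, $x(B_i)=a$ forces $x_v$ to be an integer, so (a) holds. The members of $\mathcal N_{r+s}$ are points, and Lemma 2.1 applies. □

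## 3 Shorter Sequences from Enumeration Trees

Procedure 1 accounts for one vertex of a clique per step. In this section we account for several at once.

### 3.1 From trees to disjunctions

An *enumeration tree* of $H$ is a binary tree of faces with root $F(\emptyset,T)$. A node $F(C,W)$ is a leaf if $W=\emptyset$. Otherwise we *branch* on some $v\in W$, which gives the children

$$F(C+v,\,W\cap N(v))\qquad\text{and}\qquad F(C,\,W-v).$$

At every node, $C$ is a clique and $W\subseteq N(C)$. The node contains the incidence vectors of exactly $c(H[W])$ cliques, one for each leaf below it. The two children of a node are disjoint, and the tree has height at most $n$.

A *scheme of width $m$ and length $t$* is an enumeration tree together with sets of nodes $\mathcal N_0,\dots,\mathcal N_t$, called *levels*. Here $\mathcal N_0$ consists of the root and $\mathcal N_t$ of the leaves. The level $\mathcal N_j$ arises from $\mathcal N_{j-1}$ by splitting each node, through zero or more branchings, into at most $m$ nodes, its *successors*.

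**Proposition 3.1** *A scheme of width $m$ and length $t$ yields a complete sequence of $t$ disjunctions with $m$ terms each.*

**Proof:** List the successors of each $F\in\mathcal N_{j-1}$ as $F^1,\dots,F^m$, with repetitions if necessary. Suppose polyhedra $D_1,\dots,D_m$ satisfy

$$F\cap D_i=F^i\qquad\text{for all } F\in\mathcal N_{j-1} \text{ and all } i. \tag{3}$$

Every clique lies in some $F^i$, so they form a disjunction $\mathcal D_j$. Condition (a) of Lemma 2.1 is immediate from (3).

The nodes of $\mathcal N_{j-1}$ are pairwise disjoint faces of the cube. Therefore $D_i=conv\bigcup_{F\in\mathcal N_{j-1}}F^i$ satisfies (3). □

These terms can have long descriptions. If the scheme is easy to compute, we can satisfy (3) more cheaply. We use the well-known simulation of Boolean circuits by linear inequalities (see [16]), taking care that the circuit never reads a fractional coordinate.

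**Proposition 3.2** *Fix a scheme of width $m$ and an index $j$. Suppose a deterministic algorithm has $H$ as input and can query coordinates of $x$. Suppose that, whenever $x\in F\in\mathcal N_{j-1}$, it queries only variables branched on along the path from the root to $F$, and lists the successors of $F$ within time $\tau$. Then the terms of $\mathcal D_j$ can be taken to be projections of linear systems constructible in time polynomial in $n$, $m$ and $\tau$.*

**Proof:** Unroll the computation into a circuit of polynomial size with constants, NOT gates and AND gates. Implement the query at each time step as $\bigvee_v(s_v\wedge x_v)$. Here $s$ is the unit vector of the variable queried, or zero if there is no query. These are the only gates that $x$ enters. Let the outputs be $p=1_{C'}$ and $q=1_{C'\cup W'}$, where $F(C',W')$ is the $i$-th successor.

Introduce a real variable $g$ for each gate. For a NOT gate with input $u$, impose $g=1-u$. For an AND gate with inputs $u,u'$, impose

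$$0\le g,\qquad g\le u,\qquad g\le u',\qquad g\ge u+u'-1.$$

Add $p\le x\le q$, and let $D_i$ be the projection onto the $x$-space.

If both inputs of an AND gate are 0 or 1, these inequalities have the correct value as their only solution. If one input is 0 and the other is anywhere in $[0,1]$, their only solution is $g=0$.

Now let $x\in F\in\mathcal N_{j-1}$. Every variable that is queried is fixed to 0 or 1 on $F$. By induction along the circuit, the gate constraints have exactly one solution, namely the true computation. So $x\in D_i$ if and only if $x\in F^i$, which is (3). □

### 3.2 Bounds in terms of the number of cliques

We now cut enumeration trees according to the number of leaves below each node. The same device is used to lay out trees in external memory [8].

**Theorem 3.3** *For every $H$, we have $t_{n+1}(H)\le 2\ell-1$, where $\ell=\lceil\log_{n+1}c(H)\rceil$.*

**Proof:** Consider a node that contains $M$ cliques, and put $\theta=M/(n+1)$. We claim that two levels of width $n+1$ split it into nodes with at most $\max\{1,\theta\}$ cliques each.

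For the first level, keep branching as long as some current node has a branching in which both children contain at least $\theta$ cliques. The resulting nodes are disjoint and contain at least $\theta$ cliques each, so there are at most $n+1$ of them.

Let $F(C,W)$ be one of these nodes. For each $v\in W$, one of the two children has fewer than $\theta$ cliques. Since $W\cap N(v)\subseteq W-v$, it follows that

$$c(H[W\cap N(v)])<\theta\qquad\text{for all } v\in W. \tag{4}$$

For the second level, branch on the vertices of $W$ in turn, always continuing in the child with $x_v=0$. This gives $|W|+1\le n+1$ successors. One is the point $F(C,\emptyset)$. Each of the others has the form $F(C+v,W')$ with $W'\subseteq W\cap N(v)$, and has fewer than $\theta$ cliques by (4). This proves the claim.

After $2(\ell-1)$ levels, every node contains at most $n+1$ cliques. One more level splits it into leaves. Apply Proposition 3.1. □

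For a stable set $T$ we have $c(H)=n+1$, and the bound is one step, as in [3]. The scheme in the proof requires counting the cliques in large nodes. With more terms, the early steps need only count cliques in small nodes.

**Theorem 3.4** *For every integer $q\ge2$ there is a complete sequence of $\lceil\log_qc(H)\rceil$ disjunctions with at most $(q-1)n+1$ terms each. The $s$-th disjunction applied can be constructed from $H$, in extended form, in time polynomial in $n$ and $q^s$.*

**Proof:** Always branch on the smallest vertex of $W$, and put $t=\lceil\log_qc(H)\rceil$. Let $\mathcal N_{t-s}$ consist of the first node with at most $q^s$ cliques on each path from the root to a leaf.

Let $F\in\mathcal N_{t-s}$ with $s\ge1$. Each node that is branched in passing from $F$ to its successors has more than $q^{s-1}$ cliques. Nodes at equal depth are disjoint, so at most $q-1$ of them occur at each depth. There are thus at most $(q-1)n$ branchings and $(q-1)n+1$ successors.

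The $s$-th disjunction applied is $\mathcal D_{t-s+1}$. To test whether a node has at most $q^s$ cliques, search below it depth first and stop after $q^s+1$ leaves. This visits $O(nq^s)$ nodes. With this test we can follow $x$ from the root to its node in $\mathcal N_{t-s}$ and list the successors, without knowing $t$. Apply Propositions 3.1 and 3.2. □

For $q=n+1$ this gives $\ell$ steps with $n^2+1$ terms. By Theorem 4.1 below, this is again within a factor of two of the least possible number of steps for that many terms.

## 4 Lower Bounds

### 4.1 Arbitrary disjunctions

The first bound holds even if all disjunctions are applied simultaneously in every round. The proof keeps a point above the barycenter of a set of integer points, in the manner of Cook, Kannan and Schrijver [5].

**Theorem 4.1** *For every $H$ and every $m\ge2$, there are a graph $G$ with $G[T]=H$ and $|V|=n+3$, and a relaxation $K$, with the following property. Let $K^0=K$ and $K^s=\bigcap_{\mathcal D}\mathcal D(K^{s-1})$, where $\mathcal D$ ranges over all disjunctions for $H$ with at most $m$ terms. Then $K^s\ne P_T(K)$ whenever $m^s<c(H)$. In particular,*

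$$t_m(H)\ge\lceil\log_mc(H)\rceil.$$

**Proof:** Add to $H$ three pairwise nonadjacent vertices, each adjacent to all of $T$. Write $[x,a]$ for the vector that equals $x$ on $T$ and $a$ on each new vertex. Let $X$ be the set of incidence vectors of cliques of $H$. Then $[p,\frac13]\in C(G)$ for $p\in X$, while $[x,a]\notin C(G)$ for $a>\frac13$.

Let $K$ be the convex hull of $C(G)$ and the points $[\frac{p+q}2,\frac12]$ for distinct $p,q\in X$. This is a relaxation. None of the added points is integral on $T$, so none occurs in a convex combination that is integral on $T$. Hence $P_T(K)=C(G)$, and this polytope lies in every $K^s$.

Let $\bar Z$ denote the barycenter of a set $Z\subseteq X$, and put $a_s=\frac13+\frac1{6m^s}$. We claim that

$$[\bar Z,a_s]\in K^s\qquad\text{whenever } |Z|>m^s.$$

For $s=0$, average the added points over all pairs in $Z$.

For $s\ge1$, fix $\mathcal D$. Some term contains a subset $Z'\subseteq Z$ with $|Z'|\ge|Z|/m>m^{s-1}$. By convexity it contains $\bar Z'$, so $[\bar Z',a_{s-1}]\in\mathcal D(K^{s-1})$ by induction. Combine this point, with weight $|Z'|/|Z|$, and the points $[p,\frac13]$ for $p\in Z\setminus Z'$, with weight $1/|Z|$ each. The result is $[\bar Z,a]$ for some $a\ge a_s$.

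Since $\mathcal D(K^{s-1})$ also contains $[\bar Z,\frac13]$, it contains $[\bar Z,a_s]$. As $\mathcal D$ was arbitrary, the claim follows. Now take $Z=X$. □

Theorems 2.2, 3.3 and 4.1 together prove (1). For disjunctions that do not depend on the graph, there is also a lower bound with $T=V$ and $K=FC(G)$.

**Theorem 4.2** *Let $2\le k\le n$. Suppose one sequence of $t$ disjunctions, with at most $m$ terms each, is valid for every graph $G$ on $\{1,\dots,n\}$ with $\omega(G)\le k$ and turns $FC(G)$ into $C(G)$. Then $m^t\ge\binom nk/(kn)$. Hence, for $m=n+1$, fixed $k$ and large $n$, the $k-1$ steps of Corollary 2.3(ii) are best possible among such sequences.*

**Proof:** Every $k$-set is a clique of one of these graphs. Choose for it, in each disjunction, a term that contains its incidence vector. This divides the $k$-sets into at most $m^t$ classes.

Suppose $C$ and $C'$ are in the same class and $|C\setminus C'|\ge2$. Let $G$ have exactly those edges that meet $C\cap C'$, so that $\omega(G)\le k$. The point $x=(1_C+1_{C'})/2$ lies in $FC(G)$ and in a term of every disjunction, so it survives all steps. But $S=C\triangle C'$ is stable and $x(S)\ge2$, a contradiction.

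So any two sets in a class differ by a single exchange, and a class has at most $1+k(n-k)\le kn$ members. □

### 4.2 Stable set multipliers

We next bound the procedures of [3], with $T=V$. For a convex set $K$, let $\hat K=\{\lambda(1,x):\lambda\ge0,\ x\in K\}$. Let $R(K)$ be the set of all $x$ for which some symmetric matrix $Y$ with diagonal $x$ satisfies

$$(x_v,\,Ye_v)\in\hat K\quad(v\in V),\qquad (1-x(S),\,x-Y1_S)\in\hat K\quad(S\text{ stable}). \tag{5}$$

This is Procedure 3 of [3] with all stable sets as multipliers. One round of $R$ is at least as strong as any single stable set step.

Let $QC(G)$ be defined by $x\ge0$ and $x(S)\le1$ for all stable sets $S$. It is contained in both starting relaxations used in [3]. Since $R$ is monotone, lower bounds for $QC(G)$ apply to them too.

**Theorem 4.3** *Suppose $R^t(QC(G))=C(G)$. Then for every nonempty $U\subseteq V$, some union of $t+1$ stable sets meets all maximum cliques of $G[U]$. Consequently,*

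$$\chi(G)\le(t+1)(\omega(G)-1)+1.$$

**Proof:** For a nonempty family $\mathcal A$ of cliques, put $a=|\mathcal A|-\frac12$ and

$$x^{\mathcal A}=\frac1a\sum_{C\in\mathcal A}1_C,\qquad Y=\frac1a\sum_{C\in\mathcal A}1_C1_C^{\mathsf T}.$$

For a stable set $S$, let $\mathcal A_S$ consist of the members of $\mathcal A$ disjoint from $S$. With $x=x^{\mathcal A}$, the vectors in (5) are

$$\frac1a\sum_{C\in\mathcal A,\ v\in C}(1,1_C)\qquad\text{and}\qquad\frac1a\Big(|\mathcal A_S|-\frac12,\ \sum_{C\in\mathcal A_S}1_C\Big). \tag{6}$$

We claim that $x^{\mathcal A}\in R^s(QC(G))$ if no union of $s+1$ stable sets meets every member of $\mathcal A$.

For $s=0$, each $\mathcal A_S$ is nonempty, so $1-x(S)>0$ by (6). For $s\ge1$, the first vector in (6) lies in the cone over $C(G)$. The second is a positive multiple of $(1,x^{\mathcal A_S})$, and $\mathcal A_S$ satisfies the hypothesis for $s-1$. The claim follows by induction.

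If $\mathcal A$ is the family of maximum cliques of $G[U]$, then $x^{\mathcal A}(U)>\omega(G[U])$, so $x^{\mathcal A}\notin C(G)$. This proves the first assertion. Applying it at most $\omega(G)-1$ times, and deleting the stable sets each time, leaves a stable set. This proves the second. □

Thus a triangle-free graph needs at least $\chi(G)-2$ rounds of $R$, and this number is unbounded. Corollary 2.3(ii) needs one step.

## 5 Comparison on Random Graphs

In this section $T=V$, the graph $G$ is random with edge probability $1/2$, and $L=\log_2n$. "With high probability" means with probability $1-o(1)$.

With high probability, all cliques and stable sets have at most $2L$ vertices. Also, for every fixed $\delta\in(0,1)$, with high probability

$$|N(C)|\le 2n\,2^{-|C|}\qquad\text{for all } C\subseteq V \text{ with } |C|\le(1-\delta)L. \tag{7}$$

Indeed, by Chernoff's bound each $C$ fails with probability at most $e^{-n^\delta/3}$, and there are at most $(n+1)^L$ such sets.

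### 5.1 A sequence constructible in polynomial time

**Theorem 5.1** *Fix $\varepsilon>0$. In polynomial time one can construct, in extended form, $\lceil(\pi^2/6-1+\varepsilon)L\rceil$ disjunctions with $n+1$ terms each that form a complete sequence for $G$ with high probability.*

**Proof:** Define the successors of a node $F(C,W)$ as follows. Let $r\le n$ be the largest integer such that $G[W]$ has at most $n+1$ cliques of size at most $r$. Note that $r\ge1$. Branch repeatedly on the smallest free vertex, stopping at a node when $r$ vertices have been added to $C$ or the node is a leaf.

Different successors add different cliques of size at most $r$, so the width is at most $n+1$. We can find $r$ and the successors in polynomial time by listing cliques in order of size and stopping after $n+2$ of them. By Propositions 3.1 and 3.2, it remains to bound the length of the scheme.

Fix an integer $p\ge2$ and assume (7) with $\delta=1/(2p)$. Put $a_1=0$ and $a_h=\lceil(1-1/h)L\rceil+2$ for $2\le h\le p$. If $h\ge2$ and $|C|\ge a_h$, apply (7) to a subset of $C$ of size $a_h$. This gives $|W|\le n^{1/h}/2$. For large $n$, the graph $G[W]$ then has at most $(|W|+1)^h\le n$ cliques of size at most $h$, so $r\ge h$.

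Follow a path from the root to a leaf, and count the levels at which its node is not yet a leaf. For $h<p$, the number with $a_h\le|C|<a_{h+1}$ is at most

$$\frac{a_{h+1}-a_h}{h}+1=\frac{L}{h^2(h+1)}+O(1).$$

The number with $|C|\ge a_p$ is at most $2L/p+1$. Since $\sum_{h\ge1}1/(h^2(h+1))=\pi^2/6-1$, the length is at most $(\pi^2/6-1+2/p)L+O(p)$. Take $p>2/\varepsilon$. □

Note that $\pi^2/6-1<0.645$.

### 5.2 Stable set multipliers and semi-definite constraints

Let $R_+(K)$ be defined like $R(K)$, with the additional constraint $Y-xx^{\mathsf T}\succeq0$ of [3, Section 4]. Then $R_+(K)\subseteq N_+(K)$. Feige and Krauthgamer [9] showed that $N_+$ needs $\Theta(\log n)$ rounds on a random graph. Part (ii) below adapts their argument to include the stable set multipliers and to give the constant needed for our comparison.

**Theorem 5.2** *Fix $\varepsilon\in(0,1)$. With high probability, reaching $C(G)$ from $QC(G)$ takes*

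*(i) $\Omega(n/\log n)$ rounds of $R$;*

*(ii) more than $(1-\varepsilon)L$ rounds of $R_+$.*

**Proof:** (i) A bound of Bollobás [1, Section 7.3] states that a random graph on $m$ vertices has a clique of size at least $2\log_2m-2\log_2\log_2m-O(1)$, except with probability $e^{-m^{2-o(1)}}$. With high probability, $\omega(G)\le2L-2\log_2L+O(1)$.

A union bound over the sets of $\lceil n/2\rceil$ vertices therefore gives a constant $d$ such that, with high probability, each of them contains a clique of size greater than $\omega(G)-d$. If $t$ rounds suffice, Theorem 4.3 gives $d(t+1)$ stable sets whose deletion lowers the clique number by at least $d$. Hence $2Ld(t+1)\ge n/2$.

(ii) Let $r=\lfloor(1-\varepsilon)L\rfloor$. Let $B$ be the matrix with entry $1$ for adjacent pairs and $-1$ elsewhere, including the diagonal. Let $B_W$ be its principal submatrix on $W$.

A symmetric $w\times w$ matrix with zero diagonal and independent uniform signs above it has norm $O(\sqrt w+u)$ with probability at least $1-4e^{-u^2}$ [15, Corollary 4.4.8]. The set $N(C)$ is determined by the edges meeting $C$, and these are independent of the edges inside $N(C)$. Take $u^2=n2^{-|C|}\ge n^\varepsilon$, and use (7) and a union bound. For an absolute constant $\gamma\ge1$, with high probability

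$$\|B_{N(C)}\|\le\gamma\sqrt{n2^{-|C|}}\qquad\text{whenever } |C|\le r. \tag{8}$$

For $j+s\le r$, put $\lambda_{j,s}=1/(\gamma\sqrt{n2^{s-j}})$. Then $\lambda_{j,s}\le n^{-\varepsilon/2}$, and for $s\ge1$,

$$\lambda_{j+1,s-1}=2\lambda_{j,s},\qquad \lambda_{j,s-1}=\sqrt2\,\lambda_{j,s}.$$

*Claim.* Let $C$ be a clique of size $j$, and let $j+s\le r$. If $y$ is supported on $W=N(C)$ and $0\le y_v\le\lambda_{j,s}$ for all $v$, then $x=1_C+y\in R_+^s(QC(G))$.

For large $n$, every stable set $S$ has $y(S)\le2Ln^{-\varepsilon/2}\le1/4$. A stable set that meets $C$ is disjoint from $W$. These two facts prove the claim for $s=0$.

For $s\ge1$, let $\Delta=diag(y)$ and

$$Y=xx^{\mathsf T}+\Delta+\Delta B\Delta.$$

The diagonal of $Y$ is $x$. By (8), $\|\Delta^{1/2}B\Delta^{1/2}\|\le\lambda_{j,s}\|B_W\|\le1$, so $Y-xx^{\mathsf T}\succeq0$. The vectors in (5) are as follows.

- For $v\in C$, the vector is $(1,x)$, and $y\le\lambda_{j,s-1}$. For $v\notin C\cup W$, it is zero.
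- For $v\in W$, it is $y_v(1,\,1_{C+v}+y')$. Here $y'$ equals $2y$ on $N(C+v)$ and vanishes elsewhere, so $y'\le\lambda_{j+1,s-1}$.
- For a stable set $S$ that meets $C$, it is zero.
- For a stable set $S$ disjoint from $C$, it is $(1-y(S))(1,\,1_C+y')$. Here $y'$ vanishes outside $W\setminus S$, and for $v\in W\setminus S$,

$$0\ \le\ y'_v=y_v\,\frac{1-2y(S\cap N(v))}{1-y(S)}\ \le\ \tfrac43\lambda_{j,s}\ \le\ \lambda_{j,s-1}.$$

By induction, each of these vectors lies in the cone over $R_+^{s-1}(QC(G))$. This proves the claim.

Take $C=\emptyset$ and $s=r$. The vector with all entries $\lambda_{0,r}$ lies in $R_+^r(QC(G))$. Its entries sum to $\sqrt{n2^{-r}}/\gamma\ge n^{\varepsilon/2}/\gamma>2L$, so it is not in $C(G)$. □

Table 1 collects the bounds.

| Procedure | Copies of $K$ per step | Steps needed |
|---|---|---|
| Stable set steps [3] | $O(L)$ | $\Theta(n/L)$ |
| Theorem 2.4 | $O(L)$ | $O(L^2\log L)$ |
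| $N_+$ [14] (semi-definite) | $2n$ | between $(1-o(1))L$ and $2L$ |
| Procedure 1 | $n+1$ | at most $2L$ |
| Theorem 5.1 | $n+1$ | at most $0.65L$ |

Table 1: Reaching $C(G)$ from $FC(G)$ on a random graph, with high probability

These results count steps. We have not tested the resulting cuts, and we do not claim a faster algorithm for the maximum clique problem. Two questions remain open. One is whether the factor two in (1) can be reduced. The other is whether $O(\ell)$ steps always suffice when every disjunction must have a description of polynomial size.
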